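\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsfonts,amsthm,hyperref}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{Reserve Prices Are Harder than VCG\\ in the Ad Types Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Ad Types Problem (without gap rules), ads of $k$ types compete for $n$ ordered slots, and each type has its own non-increasing discount curve. Colini-Baldeschi, Mestre, Schrijvers and Wilkens obtain all VCG payments for the cost of one allocation, but solve up to $n+1$ allocation problems to obtain the exact payments under reserve prices. We prove two unconditional separations between these tasks, for all $4\le k\le n$. 1) If the curves are accessible only through a black box that runs the VCG auction on chosen bids, then reserve pricing takes $\Theta(k)$ calls, even with randomization. 2) If the curves are split between two parties, it takes $\Theta(nk\log n)$ bits of deterministic communication, against $O(n\log^2n)$ for VCG (for $O(n)$ ads and polynomially bounded integers). Both lower bounds hold for deciding whether one common reserve, lower than every bid, changes any payment. With $O(n)$ ads, such integers and $k$ up to $n$, reserve pricing also has the same time exponent as finding a shortest cycle through every node of a digraph.

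In the other direction, we lower the time for reserve pricing from $O(n^3(k+\log n))$ to $O(n^2(k+\log n))$. Given the allocation and VCG prices, and polynomially bounded integers, all payments can be found up to relative error $\epsilon$ in $O(nk\log^3n/\epsilon)$ time.
\end{abstract}

\section{Introduction}

A content feed carries several kinds of ads, and they lose value at different rates as they move down the page. The Ad Types Problem of Colini-Baldeschi et al.~\cite{CMSW} models this by giving each of $k$ ad types its own discount curve over $n$ slots. When there are no gap rules between ads, as we assume throughout, they find an optimal allocation in $O(n^2(k+\log n))$ time and recover every VCG payment from the dual solution within the same bound.

They treat reserve prices differently. For each winner, they lower its bid to its reserve and solve the allocation problem again. This takes $n+1$ calls to the allocation algorithm and $O(n^3(k+\log n))$ time. The definition of VCG payments also calls for $n+1$ allocations, and duality removes all but one of them. It is natural to expect a similar shortcut for reserves. A small example shows the first obstacle.

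\begin{example}
There are two slots and three ads of different types. Ad $A$ bids $\$30$ and has discounts $(0.5,0.4)$, ad $B$ bids $\$10$ and has discounts $(\gamma,0.3)$, and ad $C$ bids $\$10$ and has discounts $(0.3,0.1)$. For both $\gamma=0.3$ and $\gamma=0.5$, VCG sells slot 1 to $A$ for $\$3$ and slot 2 to $B$ for $\$1$.

A reserve of $\$5$ per action excludes nobody and leaves the allocation unchanged. Yet the incentive-compatible payment of $A$ stays at $\$3$ if $\gamma=0.3$ and rises to $\$4$ if $\gamma=0.5$. It depends on another ad's discount for a slot that this ad does not receive.
\end{example}

We show that this dependence can involve a constant fraction of all $nk$ discounts at once. The VCG outcome can be certified by $O(n)$ numbers, which each type checks against its own curve. Under a reserve, $\Omega(nk)$ discounts may each have to be compared with a discount of another type. Consequently, no black-box reduction can compute exact reserve payments from $o(k)$ VCG auctions. For $k=\Theta(n)$, the $n+1$ calls made in~\cite{CMSW} are optimal up to a constant factor.

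\subsection{Related Work}

\paragraph{Pricing in Matching Markets.}
Leonard~\cite{L83} showed that VCG payments in a matching market are its lowest market-clearing prices. Apart from~\cite{CMSW}, the closest work is by Cavallo, Sviridenko and Wilkens~\cite{CSW18}. They compute the whole allocation curve of every bidder, and hence payments under any reserves, in the time the Hungarian algorithm needs for one matching. That is $O(kn^3)$ with $n$ ads per type. Our Lemma~\ref{lem:formula} is an alternating-path argument in the same tradition. Measured against the Hungarian algorithm, reserves thus cost nothing extra. Matching has since been solved in almost-linear time~\cite{CKL22} and with communication nearly linear in the number of nodes~\cite{BBEMN}. We know of no earlier lower bound that separates reserve pricing from VCG in matching markets.

\paragraph{The Cost of Computing Payments.}
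Fadel and Segal~\cite{FS09}, Babaioff et al.~\cite{BBNS} and Dobzinski and Ron~\cite{DR21} study how much more communication payments need than outcomes, when the distributed data are the bidders' valuations. In our bounds the bids are public and the discount curves are distributed. The view of prices as short certificates is taken from Nisan and Segal~\cite{NS06}. Babaioff, Kleinberg and Slivkins~\cite{BKS15} need only one call to the allocation rule, but they perturb the allocation and obtain truthfulness in expectation. We ask for the exact payments of the unperturbed auction.

\paragraph{Shortest Paths.}
Path auctions give an earlier link between payments and all-pairs shortest paths (APSP). Their VCG payments are given by replacement paths, which in digraphs are subcubic-equivalent to APSP and to negative triangle detection~\cite{VW18}. Alman and Vassilevska Williams~\cite{AV26} recently solved APSP with polynomially bounded integer weights in $O(n^{2.9995})$ time, refuting the APSP hypothesis. Our hardness results for running time are therefore stated as reductions and assume no hypothesis. Our algorithms use the separator method for distances in graphs of small treewidth~\cite{CZ00} and a data structure of G\'orkiewicz and Karczmarz~\cite{GK25}.

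\subsection{Contributions}

Call an instance \emph{bounded} if all its numbers are integers of magnitude $n^{O(1)}$.

\begin{itemize}
\item {\bf Black-Box Calls.} For $4\le k\le n$, if the curves are accessible only through a VCG oracle, then $\Theta(k)$ calls are necessary and sufficient for exact reserve pricing. The lower bound allows randomization, adaptivity and arbitrary real bids (Theorem~\ref{thm:oracle}).

\item {\bf Communication.} For $4\le k\le n$ and bounded instances with $O(n)$ ads, two parties need $\Theta(nk\log n)$ bits deterministically and $\Omega(nk)$ bits with randomization. The allocation and VCG payments need only $O(n\log^2 n)$ bits (Theorem~\ref{thm:comm}).

\item {\bf Running Time.} For bounded instances with $O(n)$ ads and $k$ up to $n$, reserve pricing has the same time exponent as directed All-Nodes Shortest Cycles (Theorem~\ref{thm:time}), while VCG takes $n^{2+o(1)}$ time. Given the VCG outcome, we compute all reserve payments in $O(nk(k+\log n)\log(2n/k))$ time (Theorem~\ref{thm:exact}). This saves a factor $n$ in the total time of~\cite{CMSW}.

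\item {\bf Approximation.} Given the VCG outcome of a bounded instance, relative error $\epsilon$ is achievable in $O(nk\log^3n/\epsilon)$ time (Theorem~\ref{thm:approx}). This relies on the common order of the slots. Without it, a factor $2$ is immediate, and any smaller constant factor is as hard as triangle detection (Theorem~\ref{thm:two}).
\end{itemize}

\section{Preliminaries}

This section defines the pricing problem, recalls the relevant duality, and expresses payments through shortest paths.

\subsection{The Ad Types Problem with Reserve Prices}

There are $n$ slots and $k\le n$ types. Type $\theta$ has discounts $\alpha^\theta_1\ge\dots\ge\alpha^\theta_n\ge0$. Ad $a$ has a type, a bid $v_a\ge 0$ and a reserve $r_a\ge0$, and we write $\alpha_{a,j}$ for the discount of its type in slot $j$. Ads with $v_a<r_a$ are discarded at the start. An allocation is a matching of ads to slots, in which the pair $(a,j)$ has weight $v_a\alpha_{a,j}$. We allow discounts above $1$, since dividing them all by one constant only rescales the payments.

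Let $M$ be a matching of maximum weight $W$. Its ads are \emph{winners}, and the other ads are \emph{losers}. By adding ads with bid and reserve $0$, we may assume that every slot $j$ has an owner $o(j)$ in $M$. Let $x_a=\alpha_{a,M(a)}$ for a winner and $x_a=0$ for a loser. Let $W_a(z)$ be the optimal weight when the bid of $a$ is replaced by $z$.

The VCG payment of $a$ is $W_a(0)-(W-v_ax_a)$. With reserves, the unique incentive-compatible payment rule that charges losers nothing~\cite{M81} is
\[
\pi_a=W_a(r_a)-(W-v_ax_a),
\]
by \cite[Theorem 3.8]{CMSW}. \emph{Reserve pricing} is the task of computing an optimal allocation and all $\pi_a$. We call the difference between the two payments,
\[
\sigma_a=W_a(r_a)-W_a(0),
\]
the \emph{surcharge} of $a$. It does not depend on the choice of $M$, and it is $0$ for losers. The reserves \emph{bind} if some surcharge is positive.

\subsection{Dual Variables}\label{ss:dual}

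The dual of the matching program minimizes $\sum_au_a+\sum_jp_j$ over $u,p\ge0$, subject to every \emph{slack} $u_a+p_j-v_a\alpha_{a,j}$ being non-negative. A pair is \emph{tight} if its slack is $0$. A matching and a feasible $(u,p)$ are both optimal exactly when all matched pairs are tight and all unmatched ads and slots have dual variable $0$.

Among the optimal dual solutions, one has pointwise least $p$. We reserve the notation $(u,p)$ for it and call $p$ the \emph{VCG prices}. The VCG payment of a winner $a$ is $p_{M(a)}$, and $W_a(0)=W-u_a$~\cite{L83}. Thus $\pi_a=p_{M(a)}+\sigma_a$.

Given $M$, the vector $p$ is the least non-negative solution of
\[
p_j\ge v_a\alpha_{a,j}\quad\text{for losers }a,\qquad
p_{j'}\ge p_j+v_{o(j)}(\alpha_{o(j),j'}-\alpha_{o(j),j})\quad\text{for slots }j,j'.
\]
So VCG reduces to one weighted bipartite matching and one single-source shortest path computation with possibly negative lengths. With polynomially bounded integer weights, both problems can be solved in almost-linear randomized time~\cite{CKL22}. Both can also be solved with $O(N\log^2N)$ bits of communication when the edges of an $N$-node graph are split between two parties~\cite[Theorem 1.2]{BBEMN}.

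\subsection{Surcharges and Shortest Paths}

The \emph{slot graph} is the complete digraph on the slots in which the length $\ell(j,j')$ is the slack of the pair $(o(j),j')$. Let $d$ be its distance function, and let
\[
e(j)=\min_{j'}\big(d(j,j')+u_{o(j')}\big).
\]
Taking slot $j$ from its owner starts a chain of displaced ads. The cheapest chain that ends in a vacant slot $s$ costs $d(j,s)$, and the cheapest one that ends by dropping an ad costs $e(j)$.

\begin{lemma}\label{lem:formula}
A winner $a$ in slot $s$ has surcharge $\sigma_a=\max\{0,\tau_a,\tau'_a\}$, where
\[
\tau_a=\max_j\big(r_a\alpha_{a,j}-p_j-d(j,s)\big),\qquad
\tau'_a=\max_j\big(r_a\alpha_{a,j}-p_j-e(j)\big).
\]
This holds even if the curves are not monotone.
\end{lemma}

\begin{proof}
Fix $j$, and let $M'$ be a matching that uses neither $a$ nor $j$. Its weight is $W-u_a-p_j$ minus its \emph{loss}, by which we mean the total slack of its pairs plus the dual variables of all other ads and slots that it leaves unmatched. When $a$ bids $r_a$, it takes either some slot $j$ or none. Since $W_a(0)=W-u_a$, it suffices to show that the least possible loss is $\min\{d(j,s),e(j)\}$.

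Let $j_0=j$, and let $j_{i+1}$ be the slot of $o(j_i)$ in $M'$. These slots are distinct because $M'$ is a matching that avoids $j$. The sequence ends at $s$, or at another slot whose owner is unmatched in $M'$. The loss is at least $d(j,s)$ in the first case and at least $e(j)$ in the second.

Conversely, removing $a$ and shifting the owners along a shortest path from $j$ to $s$ gives loss $d(j,s)$. Suppose now that $e(j)<d(j,s)$, and let $P$ be a simple path attaining $e(j)$. An optimal matching $M''$ without $a$ has weight $W-u_a$, so it uses only tight pairs and leaves only slots of price $0$ empty. Let $s_0=s$, and let $s_{i+1}$ be the slot in $M$ of the ad that $M''$ puts in $s_i$. These slots are distinct, and $M''$ leaves the last one empty or gives it to a loser. Every $s_i$ has $d(s_i,s)=0$, so $P$ avoids them all, as otherwise $d(j,s)\le e(j)$. Now follow $M''$ on the slots $s_i$, shift the owners along $P$ while dropping the last one, and follow $M$ elsewhere. This matching has loss $e(j)$.
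\end{proof}

\section{Lower Bounds for Reserve Prices}

All results in this section come from one family of instances (Section~\ref{ss:hard}). We apply it to black-box calls (Section~\ref{ss:oracle}), communication (Section~\ref{ss:comm}) and running time (Section~\ref{ss:time}).

\subsection{The Hard Instances}\label{ss:hard}

We want to place $\Theta(n/k)$ independent graphs, each with $\Theta(k)$ nodes, on only $k$ monotone curves. Each graph gets its own block of slots, and the ads play three roles. A \emph{probe} sits at the top of the feed, but may move into any block when its bid drops to the reserve. There it displaces \emph{relays}, whose bids confine them to their block. The last relay displaces a \emph{carrier}, which returns to the slot that the probe vacated. One losing \emph{floor ad} fixes all VCG prices.

\begin{theorem}\label{thm:embed}
Let $q,m,T\ge1$ be integers. For $b=1,\dots,m$, let $X_b,Y_b,Z_b\in\{0,\dots,T\}^{q\times q}$, where $Z_b$ has zero diagonal. Let $D_b$ be the distance function of the digraph with arc lengths $Z_b$. In $O(mq^2)$ time one can build an instance with $n=q(2m+1)$ slots, $n+1$ ads and $3q+1$ types such that:
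\begin{enumerate}
\item Every reserve is $1$, every bid is at least $2$, and all numbers are integers of magnitude $O(n^3T)$.
\item The bids, an optimal allocation and the VCG prices do not depend on the matrices.
\item Every discount is constant or an affine function of a single matrix entry. No curve depends on both $X$ and $(Y,Z)$.
\item There are $q$ probe ads, with surcharges
\[
\sigma_h=\max\Big\{0,\ \max_{b,i,i'}\ \nu_b\big(X_b[h,i]-D_b(i,i')-Y_b[h,i']\big)\Big\},\qquad h=1,\dots,q,
\]
where $\nu_b=2(m-b+2)$. All other surcharges are $0$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Slots and prices.} Slots $1,\dots,q$ are the \emph{top} slots. They are followed by blocks $1,\dots,m$ of $2q$ slots each. Block $b$ consists of carrier slots $C(b,1),\dots,C(b,q)$ and relay slots $R(b,1),\dots,R(b,q)$. Let $\Gamma_h=\{h,C(1,h),\dots,C(m,h)\}$. Put $U=\nu_1T$ and $L=4U$, and define
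\[
\lambda_j=\begin{cases}\nu_1+1&\text{if $j$ is a top slot,}\\ \nu_b-1&\text{if $j$ is the last slot of block $b$,}\\ \nu_b&\text{if $j$ is another slot of block $b$,}\end{cases}
\qquad p_j=L\sum_{t=j}^n\lambda_t,\qquad A_j=L(n+1-j).
\]
Since $\lambda_j\ge3$, we have $p_j-p_{j+1}\ge3L$ and $p_j\ge3A_j$.

Consider $\nu_bA_j-p_j=L\sum_{t\ge j}(\nu_b-\lambda_t)$. The summand is at most $-1$ before block $b$, is $0$ in block $b$ except at its last slot, and is at least $1$ from that slot on. Hence there is a number $\kappa_b\ge L$ with
\begin{equation}\label{eq:block}
\nu_bA_j-p_j=\kappa_b\ \text{ in block $b$},\qquad \nu_bA_j-p_j\le\kappa_b-L\ \text{ elsewhere.}
\end{equation}

\emph{Ads.} There is one floor type, and there are $q$ types each of probes, carriers and relays. The floor type and each probe type have one ad. Carrier type $h$ has an ad $(b,h)$ for every block $b$, and relay type $i$ has an ad $(b,i)$ for every block $b$. Define
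\[
f_h(j)=\begin{cases}\nu_bX_b[h,i]&j=R(b,i),\\0&\text{otherwise,}\end{cases}
\qquad
g_i(j)=\begin{cases}T-Z_b[i,i']&j=R(b,i'),\\T-Y_b[h,i]&j=C(b,h),\\0&j\le q.\end{cases}
\]
The table gives the bids and curves, together with a matching $M$ and dual variables $u$.
\begin{center}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{lclcc}
ad&bid&discount in slot $j$&slot in $M$&$u$\\\hline
floor&$2$&$p_j/2$&none&$0$\\
probe $h$&$2$&$\min\{p_j,p_h\}+f_h(j)$&$h$&$p_h$\\
carrier $(b,h)$&$2$&$(p_j+U\cdot\mathbf 1[j\in\Gamma_h])/2$&$C(b,h)$&$U$\\
relay $(b,i)$&$\nu_b$&$A_j+g_i(j)$&$R(b,i)$&$\kappa_b+\nu_bT$
\end{tabular}
\end{center}
The sequences $p$ and $A$ fall by at least $L$ per slot, the terms added to them lie in $[0,U]$, and $f_h$ vanishes on the top slots. So all curves are non-increasing. The discounts are integers because $U$ is even, and their magnitude is $O(nm^2T)$. This gives claims 1 and 3.

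\emph{Optimality.} The slacks are as follows.
\begin{itemize}
\item The floor ad has slack $0$ everywhere.
\item Probe $h$ has slack $|p_j-p_h|-2f_h(j)$, which is $0$ for $j=h$ and at least $U$ otherwise.
\item A carrier of type $h$ has slack $0$ on $\Gamma_h$ and $U$ elsewhere.
\item By~\eqref{eq:block}, relay $(b,i)$ has slack $\nu_bZ_b[i,i']$ at $R(b,i')$, slack $\nu_bY_b[h,i]$ at $C(b,h)$, and slack at least $L$ outside block $b$.
\end{itemize}
Thus $(u,p)$ is feasible, $M$ is tight and fills every slot, and the only loser has $u=0$. Both are therefore optimal. Every optimal dual solution gives the floor ad the value $0$, so its prices are at least $p$. This proves claim 2.

\emph{Surcharges.} We apply Lemma~\ref{lem:formula} with reserve $1$. Every ad other than a probe has $\alpha_{a,j}\le p_j$ for all $j$, so its surcharge is $0$. For probe $h$, the difference $\alpha_{h,j}-p_j$ equals $\nu_bX_b[h,i]\le U$ at $j=R(b,i)$, and is at most $0$ at every other slot. All winners have $u\ge U$, so $e(j)\ge U$ and $\tau'_h\le0$. A positive term in $\tau_h$ requires a path of length less than $U$ from a relay slot to slot $h$.

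Call an arc \emph{short} if its length is less than $U$. No short arc leaves a top slot, no short arc leaves any set $\Gamma_{h'}$, and short arcs from a relay slot stay in its block. So a path of short arcs from $R(b,i)$ to $h$ passes through relay slots of block $b$ up to some $R(b,i')$, steps to $C(b,h)$, and then stays in $\Gamma_h$. The shortest path of this form has length $\nu_b\min_{i'}(D_b(i,i')+Y_b[h,i'])$. Claim 4 follows.
\end{proof}

For given $4\le k\le n$, we use $q=\lfloor(k-1)/3\rfloor$ and $m=\lfloor(n/q-1)/2\rfloor\ge1$. We pad the instance with final slots and with types whose discounts are all $0$, which changes no payment. Note that $\Delta:=mq^2=\Theta(nk)$.

Let $\mathcal F$ be the family obtained by taking $T=100n$ and setting every off-diagonal entry of every $Z_b$ to $T$. Its instances are bounded and are indexed by pairs $X,Y\in\{0,\dots,T\}^{\Delta}$. Only terms with $i=i'$ can be positive in claim 4, so in $\mathcal F$,
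\begin{equation}\label{eq:binds}
\text{the reserve binds}\iff X_t>Y_t\text{ for some coordinate }t\in\{1,\dots,\Delta\}.
\end{equation}
The VCG revenue is constant on $\mathcal F$. Hence any algorithm that computes the payments, or only their sum, decides whether the reserve binds.

\subsection{Black-Box Calls}\label{ss:oracle}

In the black-box model, the algorithm knows the bids, types and reserves, and learns about the curves only from a \emph{VCG oracle}. A query consists of $n$ non-negative real bids for each type. The answer consists of an optimal matching for these bids, the discount $x_a$ that each ad receives, and all VCG payments.

To break ties, the oracle numbers the ad--slot pairs $1,2,\dots$ and returns the optimal matching with the lexicographically largest incidence vector. A lower bound for this oracle also applies to algorithms that must work with arbitrary tie-breaking.

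\begin{theorem}\label{thm:oracle}
Let $4\le k\le n$. Reserve pricing can be done with $k$ calls to the VCG oracle. Every randomized algorithm that decides whether the reserve binds, with error probability at most $1/3$ on each instance of $\mathcal F$, makes $\Omega(k)$ calls in the worst case.
\end{theorem}

Queries and answers contain real numbers, so we cannot simply count bits. We instead describe the set of instances consistent with an answer. A \emph{box} is a subset of $\mathcal F$ obtained by restricting each of the $2\Delta$ coordinates of $(X,Y)$ to an interval.

\begin{lemma}\label{lem:box}
For every query, $\mathcal F$ can be partitioned into $2^{O(n\log n)}$ boxes, on each of which the answer is constant.
\end{lemma}

\begin{proof}
Add $\eta^t$ to the weight of the $t$-th pair, where $\eta$ is a positive infinitesimal. The duality facts of Section~\ref{ss:dual} hold over any ordered field. The oracle's matching $M$ is now the unique optimum. It fills all slots, since all weights are positive.

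Let $(u,p)$ be the optimal dual solution with least prices for the perturbed weights. Setting $\eta=0$ in $p$ gives the oracle's VCG payments. The point $(u,p)$ is the unique lexicographic minimizer of $(\sum u+\sum p,\ \sum p)$, so it is a vertex of the dual polyhedron.

Let $E$ be the set of tight pairs. If $E$ contained a cycle, or a path between two losers, then the alternating sum of the weights along it would be $0$. This is impossible, because each weight has its own power of $\eta$. Merging all losers into one node therefore turns $E$ into a forest on $2n+1$ nodes, so $|E|\le2n$.

The \emph{record} of an instance consists of $M$, the set $E$, the discounts of the pairs in $E$, and the set of winners and slots with dual variable $0$. There are $kn^2$ pairs, and the discounts are integers of magnitude $n^{O(1)}$. So there are $2^{O(n\log n)}$ records. A vertex is determined by its tight constraints, so the record determines $(u,p)$ and hence the answer.

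Fix a record that occurs, along with its $(u,p)$. We claim that an instance has this record if and only if its discounts on $E$ are the recorded ones and every other pair has positive slack at $(u,p)$. These conditions are clearly necessary. If they hold, then $(u,p)$ is feasible and has the same tight constraints. It therefore has the same cone of feasible directions and is still the lexicographic minimizer. By complementary slackness $M$ is still the optimal matching, which proves the claim.

Each condition restricts a single discount to an interval. By claim 3 of Theorem~\ref{thm:embed}, together they define a box.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
For the upper bound, give the $n$ ads of type $\theta$ distinct positive bids and give all other ads bid $0$. In every optimal matching, the $j$-th highest bid receives discount $\alpha^\theta_j$. So $k$ calls reveal the whole instance.

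For the lower bound, choose $X$ uniformly from $\{0,\dots,T-1\}^\Delta$ and a coordinate $t$ uniformly and independently. Let $X'$ be $X$ with coordinate $t$ increased by $1$. By~\eqref{eq:binds}, the reserve binds in $(X',X)$ but not in $(X,X)$. When run with the same coins on both, a correct algorithm gives different outputs with probability at least $1/3$. Fix the coins so that this remains true.

Suppose the algorithm makes at most $c$ calls. An intersection of boxes is a box, so applying Lemma~\ref{lem:box} to each call in turn partitions $\mathcal F$ into $N=2^{O(cn\log n)}$ boxes on which the output is constant. We show that $\log N>(\Delta/20)\log T$. This gives $c=\Omega(\Delta/n)=\Omega(k)$.

Assume otherwise, and let $Q$ be the box that contains $(X,X)$. Conditioned on $Q$, the vector $X$ is uniform on a product of intervals $J_1(Q)\times\dots\times J_\Delta(Q)$. By the chain rule for entropy,
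\[
\Delta\log T=\mathrm H(Q)+\mathrm H(X\mid Q)\le\log N+\Delta\cdot\mathbb E\log|J_t(Q)|.
\]
So the non-negative variable $\log(T/|J_t(Q)|)$ has mean at most $(\log T)/20$. By Markov's inequality, $|J_t(Q)|<\sqrt T$ with probability at most $1/10$.

The instance $(X',X)$ also lies in $Q$ unless $X_t$ is the largest element of $J_t(Q)$. Given $Q$ and $t$, this has probability $1/|J_t(Q)|$. Hence the two outputs differ with probability at most $1/10+1/\sqrt T<1/3$, a contradiction.
\end{proof}

\subsection{Communication}\label{ss:comm}

We now drop the black-box restriction. Suppose that the types are divided between two parties, for example the services that predict action rates for different ad formats. Bids and reserves are public, and each party knows the curves of its own types.

\begin{theorem}\label{thm:comm}
Let $4\le k\le n$, and consider bounded instances with $O(n)$ ads. An optimal allocation and its VCG payments can be computed with $O(n\log^2n)$ bits. For the worst division of the types, both reserve pricing and deciding whether a common reserve below all bids binds have deterministic communication complexity $\Theta(nk\log n)$. Both have randomized communication complexity $\Omega(nk)$.
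\end{theorem}

\begin{proof}
The two graph problems of Section~\ref{ss:dual} have $O(n)$ nodes. Each edge weight in them depends on a single curve, so it is known to one party. The first claim thus follows from~\cite{BBEMN}. For reserve pricing, sending all curves takes $O(nk\log n)$ bits.

For the lower bounds, use $\mathcal F$ and give the probe types to one party and the remaining types to the other. The first party then holds $X$ and the second holds $Y$. The reserve binds in no instance $(X,X)$. If $X\ne X'$, it binds in at least one of $(X,X')$ and $(X',X)$. So the instances $(X,X)$ form a fooling set, and a deterministic protocol needs $\Omega(\Delta\log T)=\Omega(nk\log n)$ bits.

Finally, let $X$ be the indicator vector of one subset of $\{1,\dots,\Delta\}$, and let $Y$ be the indicator vector of the complement of another. By~\eqref{eq:binds}, the reserve binds exactly when the two subsets intersect. Set disjointness needs $\Omega(\Delta)$ bits even with randomization~\cite{KS92}.
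\end{proof}

\subsection{Running Time}\label{ss:time}

The \emph{All-Nodes Shortest Cycles} problem (ANSC) asks, for each node of a loopless $n$-node digraph with non-negative lengths, for the length of a shortest cycle through it. It can be solved with one APSP computation, and it includes finding a minimum-weight triangle in a tripartite graph.

\begin{theorem}\label{thm:time}
Restrict all problems to polynomially bounded integers.
\begin{enumerate}
\item For every constant $c>2$, reserve pricing with $O(n)$ ads and up to $n$ types has a randomized $O(n^c)$-time algorithm if and only if ANSC has one.
\item For $7\le k\le n$, deciding whether any of $\Theta(n/k)$ weighted tripartite graphs on $\Theta(k)$ nodes has a negative triangle reduces in $O(nk)$ time to deciding whether a common reserve binds in one instance with $n$ slots and $k$ types.
\end{enumerate}
The reductions to pricing also supply an optimal allocation and the VCG prices.
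\end{theorem}

\begin{proof}
\emph{From ANSC to pricing.} Take a digraph on $q$ nodes with lengths $w\le\Lambda$. Put $m=1$ and $T=q\Lambda+1$, and give missing arcs length $T$. For $h\ne i$, let
\[
X_1[h,i]=T-w(h,i),\qquad Y_1[h,i]=T,\qquad Z_1[h,i]=w(h,i),
\]
and let all three diagonals be $0$. A term in claim 4 of Theorem~\ref{thm:embed} can be positive only if $i\ne h$ and $i'=h$. Hence $\sigma_h=\nu_1(T-c_h)$ if the original graph has a shortest cycle of length $c_h$ through $h$, and $\sigma_h=0$ if it has no cycle through $h$.

\emph{From pricing to ANSC.} Compute $M$ and $(u,p)$ in $n^{2+o(1)}$ time, as in Section~\ref{ss:dual}. One run of Dijkstra's algorithm on the reversed slot graph gives $e$, and hence all $\tau'_a$, in $O(n^2)$ time.

Let $B=\max_{a,j}v_a\alpha_{a,j}$ and $K=3B+1$. For each winner $a$, add a node $a^*$ to the slot graph. Give it an arc of length $0$ from $M(a)$, and an arc of length $K+p_j-r_a\alpha_{a,j}\in[K-B,K+B]$ to each slot $j$. The shortest cycle through $a^*$ that meets no other new node has length $K-\tau_a\le K+B$. A cycle that meets two new nodes has length at least $2K-2B>K+B$. So ANSC on these $2n$ nodes gives every $\tau_a$, and Lemma~\ref{lem:formula} gives the payments.

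\emph{Triangles.} Take $m$ tripartite graphs with parts of size $\lfloor q/2\rfloor$ and weights $w_b\in[-\Lambda,\Lambda]$, where $\Lambda\ge1$. Put $T=3\Lambda$. Index the first part by probe types $h$, and index the second and third parts by disjoint sets of relay types $i$ and $i'$. For the edges of graph $b$, set
\[
X_b[h,i]=2\Lambda-w_b(h,i),\quad Z_b[i,i']=\Lambda+w_b(i,i'),\quad Y_b[h,i']=\Lambda+w_b(i',h).
\]
All other entries are $0$ in $X_b$, and $T$ in $Y_b$ and off the diagonal of $Z_b$. A positive term in claim 4 must use one edge of each kind. It then equals $-\nu_b$ times the weight of the triangle $(h,i,i')$. Conversely, every negative triangle gives a positive term.
\end{proof}

\section{Algorithms for Reserve Prices}

This section shows how much the pricing algorithm of~\cite{CMSW} can still be improved. We treat exact payments in Section~\ref{ss:exact} and approximate payments in Section~\ref{ss:approx}. Throughout, an optimal allocation and the VCG prices are given, and arithmetic operations take unit time.

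\subsection{Exact Payments}\label{ss:exact}

Surcharges do not depend on the choice of $M$. After sorting, we may therefore assume that the winners of each type appear in non-increasing order of bid.

Let $H$ be the following subgraph of the slot graph. For each slot $j$ and each type, keep the arcs into $j$ from the nearest earlier slot and the nearest later slot owned by that type. These are the arcs suggested by the non-crossing argument of \cite[Section 3.1]{CMSW}. For $0\le t\le n$, let $S_t$ contain, for each type, the last slot $j\le t$ and the first slot $j>t$ that it owns, where these exist. Then $|S_t|\le2k$, and all in-degrees in $H$ are at most $2k$.

\begin{lemma}\label{lem:sparse}
The distance function of $H$ is $d$. Every arc of $H$ between $\{1,\dots,t\}$ and $\{t+1,\dots,n\}$, in either direction, has its tail in $S_t$.
\end{lemma}

\begin{proof}
Suppose that $j'$ lies strictly between $j$ and $j''$, and that $o(j)$ and $o(j')$ both have type $\theta$. Then
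\[
\ell(j,j'')-\ell(j,j')-\ell(j',j'')=(v_{o(j)}-v_{o(j')})(\alpha^\theta_{j'}-\alpha^\theta_{j''})\ge0,
\]
since the two factors are both non-negative or both non-positive. By induction on $|j-j''|$, every arc outside $H$ can be replaced by a path in $H$ that is no longer. The second claim follows from the definitions.
\end{proof}

\begin{theorem}\label{thm:exact}
Given an optimal allocation and the VCG prices, all payments under advertiser-specific reserves can be computed in $O(nk(k+\log n)\log(2n/k))$ time. If reserves depend only on the type, they can also be computed in $O(nk+n\log n)$ time plus $O(n/k)$ APSP computations on $O(k)$ nodes.
\end{theorem}

\begin{proof}
One run of Dijkstra's algorithm on the reverse of $H$ gives $e$. For each type $\theta$, build the upper envelope of the lines $\rho\mapsto\rho\alpha^\theta_j-p_j-e(j)$. This takes linear time, because the slopes are sorted. Evaluating the envelopes at the reserves gives all $\tau'_a$ in $O(nk+n\log n)$ time. It remains to find the $\tau_a$.

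For an interval $I=\{t_1+1,\dots,t_2\}$, let $\partial I=S_{t_1}\cup S_{t_2}$ and $V_I=I\cup\partial I$. Note that $S_t\subseteq V_I$ for $t_1\le t\le t_2$. Let $H_I$ consist of the arcs of $H$ within $V_I$, together with an arc of length $d(y,z)$ for all $y,z\in\partial I$. By Lemma~\ref{lem:sparse}, a path in $H$ can leave and re-enter $V_I$ only at nodes of $\partial I$. So distances in $H_I$ agree with $d$.

We recurse on intervals, assuming that the distances within $\partial I$ are known. For $I=\{1,\dots,n\}$, they come from $O(k)$ runs of Dijkstra's algorithm. If $|I|\le k$, we compute all distances in $H_I$ and examine all pairs $j,s\in I$ directly, in $O(k^3)$ time. Otherwise, we split $I$ at its midpoint $t$ and proceed as follows.
\begin{enumerate}
\item Run Dijkstra's algorithm in $H_I$ from and to each $z\in S_t$. The boundaries of both halves lie in $\partial I\cup S_t$, so this supplies the distances needed to recurse on them.
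\item For each $z\in S_t$ and each type $\theta$, build the envelope
\[
\Phi_{z,\theta}(\rho)=\max_{j\in I}\big(\rho\alpha_j^\theta-p_j-d(j,z)\big).
\]
\item For each $z\in S_t$ and each $s\in I$, whose owner $a$ has type $\theta$, record $\Phi_{z,\theta}(r_a)-d(z,s)$ as a candidate for $\tau_a$.
\end{enumerate}
By the triangle inequality, no candidate exceeds $\tau_a$. Let $j$ attain $\tau_a$. Either $j$ and $s$ end in the same leaf of the recursion, or some split separates them. In the second case a shortest path from $j$ to $s$ in $H$ meets $S_t$, so some candidate equals $\tau_a$.

A split takes $O(k|I|(k+\log n))$ time. There are $O(\log(2n/k))$ levels and $O(n/k)$ leaves, which gives the first bound.

Now suppose that type $\theta$ has reserve $r_\theta$. Add to $H$ a node $z_\theta$ with an arc of length $K+p_j-r_\theta\alpha^\theta_j$ to each slot $j$, where $K$ makes all these lengths non-negative. Then $\tau_a=K-d(z_\theta,M(a))$ for a winner $a$ of type $\theta$.

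Cut the slots into $\lceil n/k\rceil$ intervals $I$ of length at most $k$, and form the bags $V_I\cup\{z_1,\dots,z_k\}$. Every arc lies in a bag, and the bags containing any one node are consecutive. Sweep from left to right, computing APSP in each bag and passing the distances between shared nodes to the next bag as arcs. Then sweep back in the same way. The shared nodes separate earlier bags from later ones, so the first sweep accounts for all detours through earlier bags and the second for all others. Each bag then holds its true distances, including the required $d(z_\theta,M(a))$.
\end{proof}

For a common reserve, Theorems~\ref{thm:time} and~\ref{thm:exact} thus place the pricing step between $\Theta(n/k)$ negative triangle instances and $\Theta(n/k)$ APSP instances, all of size $\Theta(k)$.

\begin{corollary}
With at most $n$ ads per type, reserve pricing takes $O(n^2(k+\log n))$ time.
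\end{corollary}

\begin{proof}
An optimal allocation and the VCG prices can be found within this bound \cite[Corollary 3.7]{CMSW}. Apply Theorem~\ref{thm:exact} and note that $k\log(2n/k)=O(n)$.
\end{proof}

\subsection{Approximate Payments}\label{ss:approx}

The surcharges in our hard instances are small relative to the payments, so we ask what changes when some error is allowed. First, for a winner $a$ in slot $s$,
\begin{equation}\label{eq:two}
\max\{p_s,\ r_ax_a\}\le\pi_a\le p_s+r_ax_a,
\end{equation}
whether or not the curves are monotone. The lower bound follows by taking $j=s$ in Lemma~\ref{lem:formula}. The upper bound holds because $W_a$ is convex and has slope at most $x_a$ on $[0,v_a]$.

To do better, we use \cite[Theorem 1.1]{GK25}. Consider an $N$-node digraph with lengths in $\{0\}\cup[1,B]$, into which arcs leaving a fixed source are inserted one at a time, until it has $\mu$ arcs. For $\delta\in(0,1)$, that theorem explicitly maintains upper estimates of all distances from the source, accurate within a factor $1+\delta$, in total deterministic time $O(\mu\log(NB)\log^2N/\delta)$.

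\begin{theorem}\label{thm:approx}
Let $\epsilon\in(0,1)$. Given an optimal allocation and the VCG prices of a bounded instance, one can compute estimates with $(1-\epsilon)\pi_a\le\hat\pi_a\le\pi_a$ for all winners in $O(nk\log^3n/\epsilon)$ time.
\end{theorem}

\begin{proof}
Compute all $\tau'_a$ exactly, as in Theorem~\ref{thm:exact}, and put $\delta=\epsilon/2$. Add a source to $H$. For $j=1,\dots,n$ in turn, insert an arc of length $p_j$ from the source to $j$. After $t$ insertions, the distance to slot $s$ is $F_s(t)=\min_{j\le t}(p_j+d(j,s))$. Let $\hat F_s(t)$ be its estimate.

Consider the winner $a$ in slot $s$. For $i=0,\dots,\lfloor1/\delta\rfloor$, let $t_i$ be the last slot with $\alpha_{a,t_i}\ge i\delta x_a$. We find these slots in advance by binary search, and compute
\[
\hat\tau_a=\max_i\big(r_a\alpha_{a,t_i}-\hat F_s(t_i)\big).
\]
Since the curve is non-increasing, $\hat\tau_a\le\tau_a$.

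Suppose that $\tau_a>0$. Dual feasibility gives $v_a\alpha_{a,j}-p_j\le v_ax_a-p_s$ for every $j$. If $\alpha_{a,j}>x_a$, this implies $r_a\alpha_{a,j}-p_j\le r_ax_a-p_s$. So $\tau_a$ is attained at some $j$ with $\alpha_{a,j}\le x_a$.

Choose $i$ with $i\delta x_a\le\alpha_{a,j}\le(i+1)\delta x_a$. Then $t_i\ge j$ and $\alpha_{a,t_i}\ge\alpha_{a,j}-\delta x_a$. Moreover, $F_s(t_i)\le p_j+d(j,s)\le r_ax_a$, where the last step uses $\tau_a>0$. By~\eqref{eq:two},
\[
\hat\tau_a\ge\tau_a-2\delta r_ax_a\ge\tau_a-\epsilon\pi_a.
\]
So $\hat\pi_a=p_s+\max\{0,\hat\tau_a,\tau'_a\}$ has the required accuracy. The graph has $O(nk)$ arcs and we read $O(n/\epsilon)$ estimates, which gives the running time.
\end{proof}

For $k=n$, the common order of the slots does not make allocation any easier \cite[Lemma 3.5]{CMSW}. It was essential in the last proof, however. Extending Theorem~\ref{thm:approx} to arbitrary discounts would give a triangle detection algorithm running in $O(n^2\log^3n)$ time.

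\begin{theorem}\label{thm:two}
Suppose that discounts need not be monotone. Given an optimal allocation and the VCG prices, estimates with $\pi_a/2\le\hat\pi_a\le\pi_a$ take constant time per winner. For every fixed $\epsilon\in(0,1)$, triangle detection in a tripartite graph on $n$ nodes reduces in $O(n^2)$ time to finding estimates with $\pi_a/(2-\epsilon)\le\hat\pi_a\le\pi_a$ in a bounded instance with $O(n)$ ads and slots.
\end{theorem}

\begin{proof}
The first claim follows from~\eqref{eq:two}. For the second, let the parts be $V_1,V_2,V_3$, and fix an integer $K>1/\epsilon$. Create one slot and one ad for each node, and add a floor ad. Every ad has its own type and reserve $1$. The bids and nonzero discounts are as follows.
\begin{itemize}
\item The floor ad bids $1$ and has discount $K$ on $V_1$.
\item An ad in $V_1$ bids $2K$. Its discount is $K$ on its own slot and $K-1$ on its neighbors in $V_2$.
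\item An ad in $V_2$ bids $1$. Its discount is $K$ on its own slot and on its neighbors in $V_3$.
\item An ad in $V_3$ bids $1$. Its discount is $K$ on its own slot and $2K$ on its neighbors in $V_1$.
\end{itemize}
Match each node's ad to its own slot. Set $p=K$ and $u=2K^2-K$ on $V_1$, set $p=0$ and $u=K$ on $V_2\cup V_3$, and set $u=0$ for the floor ad. This dual solution is feasible and satisfies complementary slackness. The floor ad shows that its prices are the least optimal ones.

In the slot graph, the graph's edges directed from $V_2$ to $V_3$ and from $V_3$ to $V_1$ have length $0$. All other arcs between distinct slots have length at least $K$, and $e(j)\ge K$ for all $j$. By Lemma~\ref{lem:formula}, an ad in $V_1$ pays $2K-1$ if its node lies on a triangle, and pays $K$ otherwise. Since $(2K-1)/(2-\epsilon)>K$, the estimates distinguish the two cases.
\end{proof}

\begin{thebibliography}{99}\small
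\bibitem{AV26} J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. arXiv:2610.06783, 2026.
\bibitem{BBNS} M. Babaioff, L. Blumrosen, M. Naor and M. Schapira. Informational overhead of incentive compatibility. In \emph{EC}, 2008.
\bibitem{BKS15} M. Babaioff, R. Kleinberg and A. Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 62(2), 2015.
\bibitem{BBEMN} J. Blikstad, J. van den Brand, Y. Efron, S. Mukhopadhyay and D. Nanongkai. Nearly optimal communication and query complexity of bipartite matching. In \emph{FOCS}, 2022. arXiv:2208.02526.
\bibitem{CSW18} R. Cavallo, M. Sviridenko and C. A. Wilkens. Matching auctions for search and native ads. In \emph{EC}, 2018.
\bibitem{CZ00} S. Chaudhuri and C. D. Zaroliagis. Shortest paths in digraphs of small treewidth. Part I: Sequential algorithms. \emph{Algorithmica}, 27, 2000.
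\bibitem{CKL22} L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. In \emph{FOCS}, 2022.
\bibitem{CMSW} R. Colini-Baldeschi, J. Mestre, O. Schrijvers and C. A. Wilkens. The Ad Types Problem. arXiv:1907.04400, version of July 2019.
\bibitem{DR21} S. Dobzinski and S. Ron. The communication complexity of payment computation. In \emph{STOC}, 2021. arXiv:2012.14623.
\bibitem{FS09} R. Fadel and I. Segal. The communication cost of selfishness. \emph{Journal of Economic Theory}, 144(5), 2009.
\bibitem{GK25} A. G\'orkiewicz and A. Karczmarz. On incremental approximate shortest paths in directed graphs. arXiv:2502.10348, 2025.
\bibitem{KS92} B. Kalyanasundaram and G. Schnitger. The probabilistic communication complexity of set intersection. \emph{SIAM Journal on Discrete Mathematics}, 5(4), 1992.
\bibitem{L83} H. B. Leonard. Elicitation of honest preferences for the assignment of individuals to positions. \emph{Journal of Political Economy}, 91(3), 1983.
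\bibitem{M81} R. B. Myerson. Optimal auction design. \emph{Mathematics of Operations Research}, 6(1), 1981.
\bibitem{NS06} N. Nisan and I. Segal. The communication requirements of efficient allocations and supporting prices. \emph{Journal of Economic Theory}, 129(1), 2006.
\bibitem{VW18} V. Vassilevska Williams and R. Williams. Subcubic equivalences between path, matrix, and triangle problems. \emph{Journal of the ACM}, 65(5), 2018.
\end{thebibliography}

\end{document}
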